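\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mrt}{\mathit{mrt}}

\begin{document}

\title{When Reciprocation Is Mutual:\\ Consistent Reciprocating Preferences in the Marriage Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Liu and Chiu's model of reciprocating preferences, an agent adds to its rating of each partner a bonus for the position it holds in that partner's initial list. When both sides do so, the bonuses reward lists that may no longer be held by anyone. We ask whether there is a \emph{consistent} profile, in which every list reciprocates the actual lists of the other side. With $n$ men and $n$ women, the answer is yes for all ratings and reciprocating factors, provided that within each side the bonus functions agree up to positive affine transformations. For $n\ge5$, any strictly convex bonus function and any strictly concave one can be combined in a market with no consistent profile. Deciding existence is NP-complete for general bonus functions. We then measure how badly consistency can fail. For arbitrary decreasing bonus functions, it can always be restored by letting agents misjudge their positions by $O(\log n)$ places. Some markets require errors of $\Omega(\sqrt{\log n/\log\log n})$ places, and the gap between these bounds remains open. In the more general setting of $n$ contracts, with several contracts allowed per pair and contract-specific merit functions, the worst-case error is $\Theta(\log n)$.
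\end{abstract}

\section{Introduction}
The theory of two-sided matching, from \citet{GS} onwards, usually takes each agent's preference list as given. Yet people and institutions care about being wanted. \citet{LC} captured this with \emph{reciprocating preferences}, motivated by university admissions in Hong Kong. A college mixes a student's examination score with a bonus for the position which the student gives to the college. The weight of the bonus is the \emph{reciprocating factor}. Running the deferred acceptance (DA) algorithm on the resulting lists gives a family of mechanisms between the Gale--Shapley mechanism and the Boston mechanism.

In college admissions only one side reciprocates, so the bonuses are computed from lists that do not move. Liu and Chiu also extend their model to the marriage problem, where both sides reciprocate, and there too the bonuses are computed from the initial lists. But a woman who cares how much a man likes her presumably cares about the preference he actually ends up with, and this depends in turn on hers. The definition of preferences thus becomes a fixed-point problem, which has to be solved before any matching can be called stable. To our knowledge, it has not been asked whether this problem has a solution.

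We call a solution a \emph{consistent profile}, and show that the shapes of the bonus functions are decisive for guaranteeing one. If the men share one shape and the women share one shape, a consistent profile exists however much the reciprocating factors differ. If convex and concave shapes are mixed, it may not exist even with five agents per side.

Our main results concern the size of this failure. Let each agent misjudge its position in each list by at most $d$ places. We prove that $d=O(\log n)$ suffices in every market with $n$ agents per side. One might expect a constant to suffice, since a partner who moves in a list displaces each of the others by at most one place. This is false: some markets need $d=\Omega(\sqrt{\log n/\log\log n})$, and it is NP-hard to tell such markets from exactly consistent ones. The upper bound also holds for markets with contracts and arbitrary non-increasing merit functions, and in that class it is tight.

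Section~\ref{sec:example} illustrates the difficulty on a small market, and Section~\ref{sec:model} sets up the model. The results are stated in Section~\ref{sec:prop}, with the longer proofs in the appendices. Section~\ref{sec:disc} discusses their meaning and related work, and Section~\ref{sec:concl} concludes.

\section{A Market with Two Men and Two Women}\label{sec:example}
Suppose that every agent simply prefers the partner who ranks him or her higher. Table~\ref{tab:two} gives the initial lists and the lists obtained by reciprocating them.

\begin{table}[htbp]
\centering
\caption{Reciprocating the Initial Lists}\label{tab:two}
\begin{tabular}{c|ccc}
Agent & Initial list & After reciprocation & A consistent profile\\ \hline
$m_1$ & $w_1>w_2$ & $w_2>w_1$ & $w_1>w_2$\\
$m_2$ & $w_2>w_1$ & $w_1>w_2$ & $w_2>w_1$\\
$w_1$ & $m_2>m_1$ & $m_1>m_2$ & $m_1>m_2$\\
$w_2$ & $m_1>m_2$ & $m_2>m_1$ & $m_2>m_1$
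\end{tabular}
\end{table}

After reciprocation, every agent is ranked last by his or her favorite. This is the opposite of what the agents wished for. Both perfect matchings are stable, as they were initially, and a second round of reciprocation only restores the initial lists. In the last column, by contrast, nobody wants to revise after seeing the other lists, and there is a single stable matching. Profiles of this kind are our subject.

\section{Consistent Reciprocating Preferences: The Model}\label{sec:model}
A \emph{marriage market} of size $n$ has $n$ men and $n$ women. As in \citet{LC}, agent $i$ has a rating $f_i(j)\in[0,f_{max}]$ for each $j$ on the other side, a reciprocating factor $\alpha_i\in[0,1]$, and a strictly decreasing bonus function $h_i$ on $\{1,\dots,n\}$. If $j$ gives position $r$ to $i$, the \emph{merit score} of $j$ for $i$ is
\[
\mrt_i(j;r)=(1-\alpha_i)f_i(j)+\alpha_i h_i(r).
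\]
Ties are broken by $i$'s initial list, which is a fixed strict order compatible with $f_i$. A \emph{profile} gives each agent a strict list of the other side. We write $r_j(i)$ for the position of $i$ in $j$'s list.

\begin{definition}\label{def:cons}
A profile is \emph{consistent} if each agent $i$ lists the agents $j$ in decreasing order of $\mrt_i(j;r_j(i))$. It is \emph{$d$-consistent} if there are \emph{beliefs} $\tilde r_j(i)\in\{1,\dots,n\}$ with $|\tilde r_j(i)-r_j(i)|\le d$ such that each agent $i$ lists the agents $j$ in decreasing order of $\mrt_i(j;\tilde r_j(i))$.
\end{definition}

The error $d$ is counted in places, so it does not depend on the scale of the scores. In a \emph{revision}, one agent whose list is not sorted by the current merit scores sorts it, while the other lists stay fixed.

Our examples use merit scores of the form $g_i(j)+h_i(r)$ with arbitrary real numbers $g_i(j)$. Such scores fit the model: shift $g_i$ to be non-negative, take $\alpha_i>0$ small, and put $f_i=\alpha_i g_i/(1-\alpha_i)$. By making values of $g_i$ extreme and far apart, we can \emph{pin} any chosen partners to the top or bottom of $i$'s list in a fixed order, whatever the other lists are.

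We also consider \emph{markets with contracts}. The agents are the vertices of a bipartite multigraph, and each agent ranks its incident edges, the contracts. The merit of contract $e$ for agent $i$ is an arbitrary non-increasing function $u_{i,e}$ of the position of $e$ in the other party's list. Ties are broken by a fixed order. Definition~\ref{def:cons} carries over, with each belief ranging over the positions of the list concerned. A marriage market is a special case on the complete bipartite graph.

\section{Properties of Consistent Profiles}\label{sec:prop}
Two bonus functions $h,h'$ have the \emph{same shape} if $h'=ah+b$ with $a>0$.

\begin{property}\label{p:shape}
Suppose that in a marriage market all men's bonus functions have the same shape, and all women's bonus functions have the same shape. Then, for any ratings and reciprocating factors, every sequence of revisions is finite. Hence a consistent profile exists. If the bonus functions are linear, there are at most $O(n^7)$ revisions.
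\end{property}
\begin{proof}
The products of the two normalized merit scores, summed over all pairs, form a potential. See Appendix~\ref{a:shape}.
\end{proof}

Call agent $i$ \emph{strongly reciprocating} if $\alpha_i(h_i(r)-h_i(r+1))>(1-\alpha_i)f_{max}$ for all $r<n$. For colleges, this is the condition under which \citet{LC} recover the Boston mechanism. The agents of Section~\ref{sec:example} are of this kind, and what we saw there is general.

\begin{corollary}\label{c:strong}
If all agents in a marriage market are strongly reciprocating, then a consistent profile exists, and every consistent profile has exactly one stable matching.
\end{corollary}
\begin{proof}
Such an agent sorts as if it had $\alpha_i=1$ and a linear bonus, so Property~\ref{p:shape} gives existence. If $i$ prefers $j$ to $j'$ in a consistent profile, then $r_j(i)\le r_{j'}(i)$. Thus the symmetric quantity $r_i(j)+r_j(i)$ increases strictly down every list. We finish as for globally ranked pairs \citep{ALMO}. A pair minimizing this quantity consists of mutual favorites, so it is in every stable matching. Remove it and repeat.
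\end{proof}

With weaker reciprocation, the shapes matter. An agent with a convex bonus is most sensitive to changes near the top of a list. An agent with a concave bonus is most sensitive near the bottom. These two attitudes can be incompatible.

\begin{property}\label{p:none}
Let $n\ge5$, and fix any strictly convex bonus function and any strictly concave bonus function on $\{1,\dots,n\}$. There is a marriage market of size $n$ that uses only these two functions and has no consistent profile.
\end{property}
\begin{proof}
The market is given in Appendix~\ref{a:none}.
\end{proof}

The functions $n-r\pm\epsilon r^2$ show that an arbitrarily small departure from a common shape is enough. Nevertheless, every market is close to having a consistent profile.

\begin{property}\label{p:upper}
Every marriage market of size $n$, and every market with $n$ contracts, has a $(98\ln n+9)$-consistent profile.
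\end{property}
\begin{proof}
See Appendix~\ref{a:upper}.
\end{proof}

The proof randomizes over the two beliefs of each pair jointly, using only beliefs that support each other. It then rounds a fixed point of this relaxation. The next property shows that a growing error is unavoidable.

\begin{property}\label{p:lower}
There is a constant $c>0$ such that, for all sufficiently large $n$:
\begin{enumerate}
\item[(a)] some marriage market of size $n$ has no $c\sqrt{\ln n/\ln\ln n}$-consistent profile;
\item[(b)] some market with $n$ contracts has no $(c\ln n)$-consistent profile.
\end{enumerate}
\end{property}
\begin{proof}
See Appendix~\ref{a:lower}.
\end{proof}

The construction starts from pairs that can settle in two ways, each partner ranking the other high or each ranking the other low. We place such pairs on the nodes of a binary tree. However they settle, their effects accumulate along some branch until they can be noticed in spite of the errors. The rest of the market responds by turning the pairs away from branches where this happens, and so no profile can last. The same construction gives a hardness result.

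\begin{property}\label{p:hard}
Let marriage markets be given by rational ratings, factors and bonus tables. For some constant $c>0$, it is NP-hard to distinguish markets of size $n$ that have a consistent profile from those that have no $c\sqrt{\ln n/\ln\ln n}$-consistent profile. In particular, deciding whether a consistent profile exists is NP-complete.
\end{property}
\begin{proof}
See Appendix~\ref{a:hard}.
\end{proof}

\section{Further Discussions}\label{sec:disc}
\textbf{Stability after Disclosure}
Liu and Chiu call a matching R-stable if it is stable for the reciprocating preferences. If DA is run on a consistent profile, the lists can afterwards be published without changing anyone's preferences, so the matching remains stable. In the market of Property~\ref{p:none}, every profile would make some agent revise once it was published.

Property~\ref{p:upper} limits the damage. Suppose that the steps of all bonus functions are at most $Lf_{max}/n$, as for a Lipschitz function of the percentile. Run DA on the profile of Property~\ref{p:upper} and publish the lists. Correcting the beliefs changes each merit score by $O(Lf_{max}\log n/n)$. With the corrected scores, no man and woman can both gain more than this order of magnitude by leaving their partners.

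\medskip\noindent\textbf{Related Work}
Priorities that depend on submitted ranks have been studied by \citet{DPSS}, \citet{AP} and \citet{Eg}. There the dependence runs from students to schools only, and consistency is automatic. \citet{BK} use simulation to study DA when men tend to rank highly the women who rank them highly.

Apart from \citet{LC}, the closest work is by Opitz and Schwaiger. They find reciprocal preferences in the laboratory \citep{OSa}. They also show that, with incomplete information about partners' preferences, there is no stable mechanism in standard two-sided markets \citep{OSb}. Their instability comes from what agents learn by observing the allocation. The obstruction found here is present under complete information, before any mechanism is chosen. Whether mutually dependent cardinal utilities determine a solution is a familiar question \citep{Be,RV}. Our unknowns are permutations, so continuity gives no exact solution. Mutually optimal lists also arise in reciprocal recommendation \citep{To}.

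Several of our tools are borrowed.
\begin{itemize}
\item Property~\ref{p:shape} is a potential argument in the tradition of \citet{Ho} and \citet{MS}.
\item Convexifying, taking a fixed point and rounding is the approach of \citet{Bu} and \citet{NV}. Our rounding step is the grouping method of \citet{KK}; see \citet{EPR} for the link between such rounding and the discrepancy of permutations.
\item The trees behind Property~\ref{p:lower} adapt the set systems of large discrepancy due to Hoffman and to \citet{Pa}, both described by \citet{Ma}.
\end{itemize}
A discrepancy example by itself only shows that one particular fractional solution cannot be rounded. Most of Appendix~\ref{a:lower} is devoted to excluding all profiles, in a two-sided market with decreasing bonuses and, for part (a), only one edge per pair.

\section{Concluding Remarks}\label{sec:concl}
When both sides reciprocate, consistent preferences need not exist. A common bonus shape on each side guarantees them, and so does strong reciprocation by all agents. Without such assumptions, logarithmic errors in beliefs always suffice and bounded errors do not. We leave three questions open.
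\begin{enumerate}
\item What is the worst-case error in marriage markets? We have placed it between the orders $\sqrt{\log n/\log\log n}$ and $\log n$. Our bounds match only for contracts.
\item Which families of bonus functions guarantee a consistent profile? Properties~\ref{p:shape} and~\ref{p:none} do not settle, for example, the case of two different convex functions.
\item Can an $O(\log n)$-consistent profile be found in polynomial time? Our proof relies on Kakutani's theorem.
\end{enumerate}

\appendix
\section*{Appendices}

\section{Proof of Property \ref{p:shape}}\label{a:shape}
Let $H_M$ and $H_W$ be representatives of the two shapes. After an increasing affine change, a man $m$ with $\alpha_m>0$ sorts by $g_m(w)+H_M(r_w(m))$ for some numbers $g_m(w)$. The same is true for $\alpha_m=0$, if we take these numbers far apart. Perturb $g_m$ slightly in favor of the earlier entries of his initial list. This preserves his behavior and removes all ties. Do the same for the women, and define
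\[
\Phi=\sum_{m,w}\bigl[g_m(w)+H_M(r_w(m))\bigr]\,\bigl[g_w(m)+H_W(r_m(w))\bigr].
\]
The part of $\Phi$ that depends on the list of $m$ is
\begin{equation}\label{eq:part}
\sum_w\bigl[g_m(w)+H_M(r_w(m))\bigr]H_W(r_m(w)).
\end{equation}
The brackets are distinct and $H_W$ is strictly decreasing. By the rearrangement inequality, the sorted list is the unique maximizer of \eqref{eq:part}. The same holds for women, so every revision strictly increases $\Phi$. As there are finitely many profiles, the first claim follows.

In the linear case take $H_M(r)=H_W(r)=n-r$. The behavior of agent $i$ depends only on the signs of $g_i(j)-g_i(j')-z$ for integers $|z|<n$. We may assume that the numbers $g_i(j)$ have distinct fractional parts. Replace these by $0,1/n,\dots,(n-1)/n$ in the same order. If a gap between consecutive values exceeds $n+1$, shorten it by an integer to a length in $(n,n+1]$. Neither operation changes the signs. After an integer shift, each $g_i(j)$ is a multiple of $1/n$ in $[0,n^2]$. Now $0\le\Phi\le O(n^6)$, and by \eqref{eq:part} each revision adds at least $1/n$. \qed

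\section{Proof of Property \ref{p:none}}\label{a:none}
We use the ten agents in Table~\ref{tab:five}; any further agents are arbitrary. The first four are \emph{core agents} and have three relevant partners $e,b,c$. The other six are \emph{relays} and have two relevant partners $b,c$. All other partners are pinned, so that the relevant ones fill the positions in the third column. The parentheses after a partner show the positions which the agent can receive from that partner, as we verify below.

\begin{table}[htbp]
\centering
\caption{A Market with No Consistent Profile}\label{tab:five}
\begin{tabular}{ccc|lll}
Agent & Bonus & Positions & $e$ & $b$ & $c$\\ \hline
$m_1$ & concave & 1--3 & $w_1\ (2,3,4)$ & $w_2\ (3,4)$ & $w_3\ (1,2)$\\
$w_2$ & concave & 2--4 & $m_2\ (1,2,3)$ & $m_5\ (3,4)$ & $m_1\ (1,2)$\\
$m_2$ & convex & 1--3 & $w_2\ (2,3,4)$ & $w_4\ (2,3)$ & $w_1\ (3,4)$\\
$w_1$ & convex & 2--4 & $m_1\ (1,2,3)$ & $m_2\ (1,2)$ & $m_4\ (2,3)$\\ \hline
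$w_3$ & concave & 1--2 & & $m_1\ (2,3)$ & $m_3\ (1,2)$\\
$m_3$ & convex & 1--2 & & $w_3\ (1,2)$ & $w_4\ (2,3)$\\
$w_4$ & convex & 2--3 & & $m_3\ (1,2)$ & $m_2\ (2,3)$\\
$m_4$ & concave & 2--3 & & $w_1\ (2,3)$ & $w_5\ (1,2)$\\
$w_5$ & convex & 1--2 & & $m_4\ (2,3)$ & $m_5\ (3,4)$\\
$m_5$ & convex & 3--4 & & $w_5\ (1,2)$ & $w_2\ (2,3)$
\end{tabular}
\end{table}

In each row, let $e_1>e_2>e_3$, $b_1>b_2$ and $c_1>c_2$ be the merit scores at the listed positions. The steps $h(r)-h(r+1)$ increase strictly for the concave function and decrease strictly for the convex one. The table therefore gives the inequalities in the middle column below. By shifting the three ratings we obtain the orders on the right.
\[
\begin{array}{lll}
\text{concave core:} & b_1-b_2>e_1-e_2,\ \ c_1-c_2<e_2-e_3, & b_1>e_1>e_2>b_2>c_1>c_2>e_3;\\
\text{convex core:} & b_1-b_2>e_2-e_3,\ \ c_1-c_2<e_1-e_2, & e_1>c_1>c_2>b_1>e_2>e_3>b_2;\\
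\text{relay:} & b_1-b_2>c_1-c_2, & b_1>c_1>c_2>b_2.
\end{array}
\]
For the first order put $b_2$ just below $e_2$, and for the second put $b_1$ just above $e_2$.

Suppose that a consistent profile exists. The positions in column $e$, and all positions given by relays, are as listed because of the pinning. Man $m_1$ receives position at most $4$ from $w_2$, so he prefers $b$ to $c$. Hence $w_2$ receives position $1$ or $2$ from him, and she too prefers $b$ to $c$. Likewise $m_2$ receives position at most $4$ from $w_1$, so he prefers $c$ to $b$, and then so does $w_1$. These four comparisons give all the remaining parentheses.

We can now read off each agent's behavior. Here ``first'' and ``third'' refer to relevant partners only, and ``better'' and ``worse'' refer to the two listed positions.
\begin{itemize}
\item A concave core agent lists $b,c,e$ if $e$ puts it third. Otherwise it lists $b,e,c$ or $e,b,c$, according as $b$ gives it the better or the worse position.
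\item A convex core agent lists $e,c,b$ if $e$ puts it first. Otherwise it lists $c,b,e$ or $c,e,b$, according as $b$ gives it the better or the worse position.
\item A relay gives $c$ the worse position exactly when it receives the better one from $b$.
\end{itemize}
Let $Q$ mean that $m_1$ puts $w_1$ first, and $P$ that $w_1$ does not put $m_1$ third. Let $Q'$ mean that $w_2$ puts $m_2$ first, and $P'$ that $m_2$ does not put $w_2$ third. There are three relays from $m_1$ to $m_2$ and three from $w_1$ to $w_2$. The rules for $m_1,w_1,w_2,m_2$ thus give
\[
Q=P\wedge P',\qquad P=Q\vee Q',\qquad Q'=P'\wedge\neg Q,\qquad P'=Q'\vee\neg P.
\]
If $P'$ is false, then $Q$, $Q'$ and $P$ are false, so $P'$ is true. If $P'$ is true, then $Q=P$ and $Q'=\neg P$. Hence $P$ is true and $Q'$ is false, so $P'$ is false. Both cases are contradictory. \qed

\section{Proof of Property \ref{p:upper}}\label{a:upper}
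We treat both kinds of market as markets with contracts. By adding small constants to the functions $u_{i,e}$, we may assume that different edges never tie. A \emph{state} of an edge $e$ between $i$ and $j$ is a pair $(p,q)$ of believed positions of $e$, with $p$ in $i$'s list and $q$ in $j$'s list. The state has merit $u_{i,e}(q)$ for $i$ and $u_{j,e}(p)$ for $j$. In both cases of the property there are at most $n^4$ states over all edges.

\medskip\noindent\textbf{A fractional solution.}
Let $x$ assign to each edge a probability distribution over its states. Let $N_{i,e}(q;x)$ be one plus the total mass of those states of the other edges at $i$ whose merit for $i$ exceeds $u_{i,e}(q)$. This number lies between $1$ and the degree of $i$. It is continuous in $x$ and non-decreasing in $q$. Call a state $(p,q)$ of $e$ \emph{good for $x$} if
\begin{equation}\label{eq:good}
|p-N_{i,e}(q;x)|\le\tfrac12\qquad\text{and}\qquad|q-N_{j,e}(p;x)|\le\tfrac12.
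\end{equation}
Every edge has a good state. Indeed, round $N_{i,e}$ and $N_{j,e}$ to the nearest integer, with halves rounded up. Their composition is then a non-decreasing map of a finite chain into itself, and so it has a fixed point.

Let $\Gamma(x)$ be the set of assignments supported on states that are good for $x$. It is non-empty and convex. Since \eqref{eq:good} is a closed condition, $\Gamma$ has a closed graph. Kakutani's theorem gives an $x$ with $x\in\Gamma(x)$.

\medskip\noindent\textbf{Rounding.}
We modify $x$ in rounds, never changing a coordinate that is $0$ or $1$. Suppose that $V>0$ coordinates are fractional. At each agent, sort the fractional states of its edges by decreasing merit. Cut them into consecutive blocks of eight, with at most seven left over. Require that each edge and each block keep its present total mass.

An edge with a fractional state has at least two, and each state lies in at most two blocks. So we have imposed at most $V/2+2V/8=3V/4$ equations on a point of $[0,1]^V$. The present point satisfies them. Move to a vertex of the resulting polytope; it has at most $3V/4$ fractional coordinates.

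At any agent, the fractional states with merit above a given number form some complete blocks and at most seven further states. Their total mass thus changes by at most $7$ in a round. After $R\le4\log_{4/3}n+1$ rounds we reach an integral assignment $x^*$. It selects for each edge one state in the support of $x$, and this state is good for $x$.

Use the selected states as beliefs, and let every agent sort its edges accordingly. If $e$ has state $(p,q)$, its true position in $i$'s list is $N_{i,e}(q;x^*)$. The states of $e$ itself have total mass one, so leaving them out gives
\[
|N_{i,e}(q;x^*)-N_{i,e}(q;x)|\le7R+1.
\]
By \eqref{eq:good}, the belief $p$ is wrong by at most $7R+3/2\le98\ln n+9$. The same holds for $q$. \qed

\section{Proof of Property \ref{p:lower}}\label{a:lower}
Fix an integer $d\ge1$. We first reduce the problem to markets in which each merit takes at most two values. We then describe the trees, build the components of the market, and assemble them.

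\subsection{Threshold markets}
\begin{definition}
A \emph{threshold market} is a bipartite multigraph in which each end of each edge has a \emph{span} $[lo,hi]$, possibly a single point, and an integer \emph{cutoff}. The agent at that end values the edge at $hi$ if it believes that the other party gives the edge a position at most the cutoff. Otherwise it values the edge at $lo$. The end is called \emph{high} or \emph{low} accordingly. Spans of different edges at one agent have no common endpoint.

An \emph{outcome} labels each end high or low so that, when all agents sort by value, each label results from some integer belief within $d$ of the true position. It is \emph{exact} if the labels result from the true positions.
\end{definition}

A threshold market is a market with contracts, and each of its $d$-consistent profiles gives an outcome. If the graph is simple, it can also be embedded in a marriage market.

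\begin{lemma}\label{l:embed}
Take a threshold market on a simple graph with $N\ge d$ agents, and let $n\ge7N^2$. One can construct in time polynomial in $n$ a marriage market of size $n$ such that every $d$-consistent profile gives an outcome, and every exact outcome gives a consistent profile.
\end{lemma}
\begin{proof}
Only the order of the span endpoints matters, so we take them to be integers between $1$ and $2N$. All beliefs lie strictly between $-N$ and $2N$, so we may assume that all cutoffs lie in $[-N,2N]$.

Number the agents $1,\dots,N$, and fill both sides with dummies whose lists are completely pinned. Agent $j$ pins $4Nj$ dummies to the top of its list and all other non-neighbors to the bottom. Let $[lo_{ij},hi_{ij}]$ and $\tau_{ij}$ be the span and cutoff at $i$'s end of the edge $ij$. Put
\[
h_i(r)=1-\frac r{2n}+\sum_{j\text{ adjacent to }i}(hi_{ij}-lo_{ij})\,\mathbf 1[\,r\le4Nj+\tau_{ij}\,].
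\]
This function is strictly decreasing. Agent $i$'s belief $r$ about its position with a neighbor $j$ lies strictly between $4Nj-N$ and $4Nj+2N$. On this range all terms of the sum except the $j$-th are constant. We can therefore choose $g_i(j)$ so that the merit of $j$ is $hi_{ij}-r/(2n)$ for $r-4Nj\le\tau_{ij}$, and $lo_{ij}-r/(2n)$ otherwise. The term $r/(2n)$ changes no comparison. So each agent orders its neighbors exactly as in the threshold market, and both claims follow.
\end{proof}

\subsection{Contests}
Put $k=2d+1$. A \emph{contest} is a finite rooted tree in which each internal node $v$ has two children, numbered $0$ and $1$, and its own edge $e_v$ between a man and a woman. Moving to child $0$ is a \emph{win} for the man, and moving to child $1$ is a win for the woman. Each leaf has a list of $k$ \emph{champions} from one side, each with at least $k$ wins on the path to that leaf. The list may contain repetitions. The contest is \emph{simple} if no list has repetitions and no two edges $e_v$ join the same pair. Let $T$ be the number of internal nodes.

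\begin{lemma}\label{l:contest}
There is a contest with $T<4^k$, and a simple contest with $T<(k+1)^{2k^2}$.
\end{lemma}
\begin{proof}
For the first, take one man, one woman and the complete binary tree of depth $2k-1$. At each leaf one of the two has at least $k$ wins and is listed $k$ times.

For the second, take $2k-1$ men and play in rounds. A man retires after $k$ wins. In each round a new woman, used nowhere else in the tree, meets $k$ different unretired men in turn. The round ends when a man wins or when she has won $k$ times. Play stops when $k$ men or $k$ women have $k$ wins each. Until then at least $k$ men are unretired. There are at most $(2k-1)k+k=2k^2$ rounds, and each has $k+1$ possible results.
\end{proof}

Fix a contest and put $S=100(d+1)T$. We shall construct a threshold market of size polynomial in $T$ and $d$ that has no outcome. Its graph will be simple if the contest is.

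\subsection{Signals and gates}
An end is \emph{on} if it is high and belongs to a man, or if it is low and belongs to a woman. Otherwise it is \emph{off}. A \emph{meter} of an agent is an open interval of values containing no endpoint of any of its non-degenerate spans. The \emph{reading} of the meter is the number of on ends at that agent whose spans contain the whole interval.

A \emph{wire} from a meter is an edge whose span at the meter's owner is a single point inside the meter. Its other end is its \emph{head}. The owner gives the wire position $a+\rho$ if the owner is a man, and $a-\rho$ if the owner is a woman. Here $\rho$ is the reading and $a$ depends only on the spans. Given an integer \emph{threshold} $\theta$, we set the head's cutoff to $a+\theta-1$ in the first case and $a-\theta$ in the second. In both cases,
\begin{equation}\label{eq:wire}
\text{the head is on if }\rho\ge\theta+d,\qquad\text{and off if }\rho<\theta-d.
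\end{equation}
All cutoffs are set last, once all spans have been placed. A \emph{counter} is a new agent with one meter, which lies in the spans of all the heads arriving at that agent. Its only other edges are outgoing wires.

A \emph{signal} is a list of meters on one side of the market. Its \emph{value} is the largest integer $y\ge0$ such that at least $y$ of the meters read at least $y$. It is \emph{full} if it has $S$ meters, each reading at least $S$. It is \emph{empty} if all its readings are $0$. Full and empty signals have values $S$ and $0$.

\begin{lemma}[Gates]\label{l:gate}
Let $X_1,\dots,X_\ell$ be signals with at most $S$ meters each. Let $\theta>d$ and $1\le t\le\ell$ be integers. With $O(\ell S^2)$ wires one can build, on either side, a signal $Y$ on $S$ new counters such that in every outcome:
\begin{enumerate}
\item[(i)] $Y$ is full if at least $t$ of the $X_i$ have value at least $\theta+d$;
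\item[(ii)] $Y$ is empty if fewer than $t$ of the $X_i$ have value at least $\theta-d$.
\end{enumerate}
No parallel edges arise if the meters of each $X_i$ have distinct owners.
\end{lemma}
\begin{proof}
To \emph{copy} a list of meters at a given threshold, create $S$ counters on the other side, and give each a wire with that threshold from every meter in the list.

Copy each $X_i$ at threshold $\theta$, and copy the result at threshold $\theta$ again. If $X_i$ has value at least $\theta+d$, then by \eqref{eq:wire} each counter of the first copy reads at least $\theta+d$. So the second copy is full. If $X_i$ has value less than $\theta-d$, then fewer than $\theta-d$ of its meters read at least $\theta-d$. Each counter of the first copy then reads less than $\theta-d$, so the second copy is empty.

Copying at threshold $S/2$ keeps a signal full or empty and changes its side. Use this to bring the $\ell$ signals to one side, and copy their union at threshold $S/2$. Each new counter reads at least $tS$ in case (i) and at most $(t-1)S$ in case (ii). Copy at threshold $tS-S/2$, and change sides if necessary.
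\end{proof}

We call the gate an OR gate if $t=1$ and an AND gate if $t=\ell$. Its threshold is $S/2$ unless stated otherwise.

\subsection{Switches}
A \emph{switch} is an edge with two non-degenerate spans. The man's end is numbered $0$ and the woman's end $1$. An agent with a switch will have at most $K=20(d+1)T$ switches, and the only heads at such an agent will be those added in the next lemma. Note that $S/2>K+d$.

\begin{lemma}\label{l:switch}
Let $C_0,C_1$ be outputs of gates. A switch can be wired to obey either one of the following rules, for both $j=0$ and $j=1$.
\begin{description}
\item[Inclusive rule.] End $j$ is on if the other end is off or $C_j$ is full. It is off if the other end is on and $C_j$ is empty.
\item[Exclusive rule.] End $j$ is off if the other end is on or $C_j$ is empty. It is on if the other end is off and $C_j$ is full.
\end{description}
\end{lemma}
\begin{proof}
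Call end $j$ the far end and end $1-j$ the near end. Pass $C_j$ through a new gate, and run one wire of threshold $S/2$ from each of its $S$ output counters to the near agent. The heads are all on if $C_j$ is full, and all off if $C_j$ is empty.

Choose an endpoint $z$ of the near span. Give these heads spans that have $z$ in their interior and lie in a small neighborhood of $z$. The neighborhood meets no meter and contains no other span endpoints. Let $a$ be one plus the number of the near agent's spans lying entirely above $z$. When the near end has value $z$, the switch has position $a+\kappa+\eta$ in the near agent's list. Here $\kappa$ is the number of the $S$ heads that are high, and $\eta\in[0,K]$ comes from other switches. Give the far end the cutoff $a+S/2$.

\emph{Top wiring: $z=hi$.} If the near end is low, the position is at least $a+S$. Hence the far end is low if the near end is low or $\kappa=S$. It is high if the near end is high and $\kappa=0$.

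\emph{Bottom wiring: $z=lo$.} If the near end is high, the position is at most $a+K$. Hence the far end is high if the near end is high or $\kappa=0$. It is low if the near end is low and $\kappa=S$.

These conclusions hold for every belief within $d$ of the position, because $S/2>K+d$. In terms of on and off, top wiring at the man and bottom wiring at the woman give the inclusive rule. The opposite choice gives the exclusive rule.
\end{proof}

An inclusive switch has at least one end on, and an exclusive switch has at most one. Together they can enforce exactly one, even when the controlling signals are neither full nor empty.

\begin{lemma}[Guarded switches]\label{l:guard}
Let $I_0,I_1$ be outputs of gates. A switch $e$ can be wired so that in every outcome exactly one of its ends is on. Moreover, this is end $j$ whenever $I_j$ is full and $I_{1-j}$ is empty.
\end{lemma}
\begin{proof}
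Take $s=20(d+1)$ new men and $s$ new women. Join every pair by an exclusive switch controlled by $I_0,I_1$. Give each of these agents a meter inside the spans of all its $s$ switches. The men's meters form a signal $R_0$ and the women's a signal $R_1$, with values $y_0$ and $y_1$.

At least $y_j^2$ of the $s^2$ switches have end $j$ on, and none has both ends on. So $y_0^2+y_1^2\le s^2$, and one of the two values is less than $15(d+1)$. Let $C_j$ be the output of a gate with input $R_j$ and threshold $16(d+1)$. Then at least one of $C_0,C_1$ is empty. Make $e$ an inclusive switch controlled by $C_0,C_1$. Its rule now excludes both two on ends and two off ends.

If $I_j$ is full and $I_{1-j}$ is empty, all the exclusive switches have end $1-j$ off and end $j$ on. Then $y_j=s$ and $C_j$ is full, so end $j$ of $e$ is on.
\end{proof}

\subsection{The market}\label{s:market}
Number the leaves of the contest by consecutive integers from left to right. Give end $j$ of $e_v$ a span, with non-integer endpoints, that contains exactly the numbers of the leaves under child $j$ of $v$. For each leaf $\lambda$, give each champion a small meter around the number of $\lambda$. This meter counts those wins of the champion on the path to $\lambda$ at which the champion's end is on. The $k$ meters form a signal $X_\lambda$. Let $Y_\lambda$ be the output of a gate with input $X_\lambda$ and threshold $d+1$. It is full if $X_\lambda$ has value $k$, and empty if $X_\lambda$ has value $0$.

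Put $a_\delta=S-2d\delta$, which is positive for $0\le\delta\le T$. For an internal node $v$ of depth $\delta$, let $I_{v,j}$ be the OR gate with threshold $a_\delta-d$ on the signals $Y_\lambda$ of the leaves under child $1-j$. It is full if one of these has value at least $a_\delta$. It is empty if all have value less than $a_{\delta+1}$. Make $e_v$ a guarded switch controlled by $I_{v,0},I_{v,1}$.

The market has size polynomial in $T$ and $d$. Every wire either enters a gate, lies inside one, or leads to a switch from a gate built for that switch alone. So the graph is simple if the contest is simple.

Suppose that there is an outcome. By Lemma~\ref{l:guard}, each $e_v$ has one on end and one off end. Starting at the root and always moving to the child whose end is on, we reach a leaf $\lambda^+$. All meters of $X_{\lambda^+}$ read at least $k$. Always moving to the child whose end is off, we reach a leaf $\lambda^-$. All meters of $X_{\lambda^-}$ read $0$. Hence
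\begin{equation}\label{eq:ends}
Y_{\lambda^+}\text{ is full}\qquad\text{and}\qquad Y_{\lambda^-}\text{ is empty}.
\end{equation}

We claim that the subtree of the node of depth $\delta$ on the path to $\lambda^-$ contains a leaf $\lambda$ whose $Y_\lambda$ has value at least $a_\delta$. For the root, take $\lambda^+$. Suppose that the claim holds at $v$, of depth $\delta$, and fails at the next node of the path, child $j$ of $v$. The leaf provided for $v$ must then lie under child $1-j$, so $I_{v,j}$ is full. The failure at child $j$ means that $I_{v,1-j}$ is empty. By Lemma~\ref{l:guard}, end $j$ of $e_v$ is on. But the path follows off ends. This proves the claim.

At the leaf $\lambda^-$ the claim contradicts \eqref{eq:ends}. So the market has no outcome.

With the first contest of Lemma~\ref{l:contest}, the market has $2^{O(d)}$ contracts. Adding isolated contracts to reach a given $n$ proves part (b). With the simple contest, Lemma~\ref{l:embed} gives a marriage market with no $d$-consistent profile for every $n\ge\exp(Cd^2\ln(d+1))$, where $C$ is an absolute constant. This proves part (a). \qed

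\section{Proof of Property \ref{p:hard}}\label{a:hard}
Consistency of a given profile can be checked by sorting, so the exact problem is in NP. For hardness, take a CNF formula of length $L$, which we may assume large, and put $d=\lfloor\sqrt{\ln L/\ln\ln L}\rfloor$. The simple contest then has size polynomial in $L$.

For each literal $z$, build a gate whose output $Z_z$ is also its only input. The loop has at least four layers, so there are no parallel edges. Setting all its heads on, or all off, agrees with the true positions. For each clause, take the OR gate of its literals with threshold $3S/4$, and let $A$ be the AND gate of the results. For each variable $x$, take the AND gate of $Z_x$ and $Z_{\neg x}$ with threshold $S/4$, and let $B$ be the OR gate of the results.

Add two copies of the market of Appendix~\ref{s:market}. In the first copy, replace each input $Y_\lambda$ of the gates $I_{v,j}$ by the OR gate of $Y_\lambda$ and $A$. In the second, replace it by the AND gate of $Y_\lambda$ and $B$.

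Suppose that there is an outcome. If $A$ were empty, \eqref{eq:ends} would hold for the new inputs in the first copy, and the same contradiction would follow. If $B$ were full, this would happen in the second copy. Since $A$ is not empty, every clause has a literal of value at least $3S/4-d$. Since $B$ is not full, no variable has both literals of value at least $S/4+d$. As $3S/4-d\ge S/4+d$, the formula is satisfiable.

Conversely, take a satisfying assignment. Make $Z_z$ full for true literals and empty for false ones. In every switch $e_v$ of both copies, and in every exclusive switch of the first copy, set end $0$ on and end $1$ off. In the exclusive switches of the second copy, set both ends off. The remaining wires depend on one another acyclically, so we can label their heads in turn according to the true positions.

By Lemma~\ref{l:gate}, $A$ is full and $B$ is empty. So all the signals $I_{v,j}$ are full in the first copy and empty in the second. The controls $C_0,C_1$ of each $e_v$ are full and empty, respectively, in the first copy, and both empty in the second. The rules of Lemma~\ref{l:switch} were proved for every belief within $d$, including the true position, and they prescribe exactly the labels we chose. Thus we have an exact outcome.

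Finally apply Lemma~\ref{l:embed}, with $n$ polynomial in $L$. A satisfiable formula gives a marriage market with a consistent profile. An unsatisfiable one gives a market with no $d$-consistent profile, and $d\ge c\sqrt{\ln n/\ln\ln n}$ for an absolute constant $c>0$. \qed

\begin{thebibliography}{99}
\bibitem[Abraham et~al.(2008)]{ALMO} Abraham, D.J., Levavi, A., Manlove, D.F., and O'Malley, G. (2008). The stable roommates problem with globally ranked pairs. \emph{Internet Mathematics} 5.
\bibitem[Ayoade and P\'apai(2023)]{AP} Ayoade, N., and P\'apai, S. (2023). School choice with preference rank classes. \emph{Games and Economic Behavior} 137.
\bibitem[Bergstrom(1999)]{Be} Bergstrom, T.C. (1999). Systems of benevolent utility functions. \emph{Journal of Public Economic Theory} 1.
\bibitem[Boudreau and Knoblauch(2008)]{BK} Boudreau, J.W., and Knoblauch, V. (2008). Marriage matching and intercorrelation of preferences. University of Connecticut Working Paper 2008-27.
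\bibitem[Budish(2011)]{Bu} Budish, E. (2011). The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy} 119.
\bibitem[Dur et~al.(2022)]{DPSS} Dur, U., Pathak, P.A., Song, F., and S\"onmez, T. (2022). Deduction dilemmas: The Taiwan assignment mechanism. \emph{American Economic Journal: Microeconomics} 14.
\bibitem[Eguchi(2026)]{Eg} Eguchi, M. (2026). The limits of rank-dependent priorities in school choice. arXiv:2609.39425.
\bibitem[Eisenbrand et~al.(2013)]{EPR} Eisenbrand, F., P\'alv\"olgyi, D., and Rothvo\ss, T. (2013). Bin packing via discrepancy of permutations. \emph{ACM Transactions on Algorithms} 9.
\bibitem[Gale and Shapley(1962)]{GS} Gale, D., and Shapley, L.S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69.
\bibitem[Hopfield(1982)]{Ho} Hopfield, J.J. (1982). Neural networks and physical systems with emergent collective computational abilities. \emph{Proceedings of the National Academy of Sciences} 79.
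\bibitem[Karmarkar and Karp(1982)]{KK} Karmarkar, N., and Karp, R.M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proceedings of the 23rd FOCS}.
\bibitem[Liu and Chiu(2010)]{LC} Liu, J.J., and Chiu, D.M. (2010). Reciprocating preferences stablize matching: College admissions revisited. arXiv:1011.1135.
\bibitem[Matou\v{s}ek(2013)]{Ma} Matou\v{s}ek, J. (2013). The determinant bound for discrepancy is almost tight. \emph{Proceedings of the American Mathematical Society} 141. arXiv:1101.0767.
\bibitem[Monderer and Shapley(1996)]{MS} Monderer, D., and Shapley, L.S. (1996). Potential games. \emph{Games and Economic Behavior} 14.
\bibitem[Nguyen and Vohra(2018)]{NV} Nguyen, T., and Vohra, R. (2018). Near-feasible stable matchings with couples. \emph{American Economic Review} 108.
\bibitem[Opitz and Schwaiger(2023a)]{OSa} Opitz, T., and Schwaiger, C. (2023a). Everyone likes to be liked: Experimental evidence from matching markets. CRC TRR 190 Discussion Paper 366.
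\bibitem[Opitz and Schwaiger(2023b)]{OSb} Opitz, T., and Schwaiger, C. (2023b). Reciprocal preferences in matching markets. CRC TRR 190 Discussion Paper 388.
\bibitem[P\'alv\"olgyi(2010)]{Pa} P\'alv\"olgyi, D. (2010). Indecomposable coverings with concave polygons. \emph{Discrete and Computational Geometry} 44.
\bibitem[Ray and Vohra(2020)]{RV} Ray, D., and Vohra, R. (2020). Games of love and hate. \emph{Journal of Political Economy} 128.
\bibitem[Tomita(2026)]{To} Tomita, Y. (2026). MODE: Mutual optimality in direct effects of reciprocal recommendations in matching markets. arXiv:2608.01731.
\end{thebibliography}

\end{document}
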